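# Order-Optimal Convergence Rates for Distributed Least Squares over Switching Networks with Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how fast $p\ge3$ agents can converge to a least squares solution of $Ax=b$ over a switching network. Each agent holds some of the equations and broadcasts $B$ bits per cycle. In every cycle the graph may be any strongly connected one, and the senders do not know it in advance. Let $\nu_t$ be the largest number of disjoint groups of agents that each hold $t$ independent rows of $A$, and let $\Gamma(A)=\sum_t\log_2(1+\nu_t)$. For every nonzero matrix $A$ known to all agents, the optimal convergence exponent is $\Theta(B/\Gamma(A))$. If the real matrix $A$ is private too, and the equations outnumber the $n$ unknowns, it is $\Theta(B/(n\log p))$. The algorithms are deterministic, work for all data, and require labelled agents and $B\ge2p^3$. The converse bounds hold for every $B$, every deterministic algorithm and almost all data, already on undirected rings. The rates are asymptotic: transients and local computation may be exponential in $p$.

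## I. Introduction

A basic task of a sensor or computing network is to solve linear algebraic equations (LAEs) whose rows are spread among its agents. Exponentially convergent algorithms are known both for exact solutions [2] and for least squares (LS) solutions [3]. Their iterations exchange whole vectors, so under a bandwidth limit one iteration takes many communication cycles.

Several algorithms respect such a limit, by quantization [4], by scalar compression [5], or by scheduling. In the scheduled algorithm of Liu [1], the starting point of this work, each agent broadcasts one portion of its estimate per cycle. For a small step size and under a diagonalizability assumption, it converges exponentially to a LS solution on a fixed undirected graph. That paper leaves open how to obtain the fastest rate and how to handle a changing network. We take up both questions for arbitrary algorithms: how many correct digits can be gained per cycle when the bandwidth is limited and the graph switches?

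Existing methods lose a power of the number $p$ of agents. The averaging schemes of [6] take order $p^2$ iterations per digit on switching graphs, and the geometric rates of gradient tracking [7] also deteriorate with $p$. In the dynamic network model of Kuhn, Lynch and Oshman [8], network coding spreads data at a constant fraction of the bandwidth once packets are large enough [9]. Collecting all local data in this way gives an exponent of order $B/(np)$ when every agent holds $n$ equations.

Computation rates have also been studied through cuts, queues and tree packings on fixed networks [10]–[12], and bit complexity has been studied for two parties or a coordinator [13], [14]. Every cut is crossed in every cycle of our model, so cut bounds do not show any loss that grows with $p$.

We show that there is a loss, and that it is logarithmic in the redundancy of the equations. The contributions are as follows. All achievability statements for packets of bits assume $B\ge2p^3$.

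1. For every nonzero $A$ known to the agents, the optimal exponent is $\Theta(B/\Gamma(A))$ (Theorems 1 and 3). It depends on which agents hold which linear dependencies, and not on the condition number.
2. For private real data with more equations than unknowns, the optimal exponent is $\Theta(B/(n\log p))$ (Theorems 2 and 3).
3. The logarithm needs both switching and inconsistency. An exponent of order $B/n$ is attainable on any fixed strongly connected graph, and also under switching if the LAE has a unique exact solution (Remark 1 and Proposition 2).
4. For packets of $\bar n\ge2p^2$ real numbers plus a header, exact linear algorithms need $\Theta(\Gamma(A)/\bar n)$ cycles per observation vector, amortized over many vectors (Corollary 2).

Section II formulates the problem. Section III builds an aggregation protocol, which Section IV turns into LS algorithms. Section V proves the converse bounds. Section VI contains the technical lemmas, Section VII gives examples, and Section VIII concludes.

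## II. Preliminaries

*Notations.* Let $\mathcal P=\{1,\dots,p\}$ with $p\ge3$, and write $\bar S=\mathcal P\setminus S$. For a function $f$ on $\mathcal P$, put $f(S)=\sum_{v\in S}f(v)$. We write $A^\dagger$ for the pseudo-inverse and $a^+=\max\{a,0\}$. Entropy and mutual information, in bits, are $\mathsf H$ and $\mathsf I$. The letter $c$ denotes positive universal constants, which may differ between occurrences.

*Graph theory.* A *switching sequence* is a sequence $G(0),G(1),\dots$ of strongly connected digraphs on $\mathcal P$. A *ring* is an undirected cycle through all agents. An *in-tree* is a spanning tree directed towards agent 1. We describe it by its parent map $\pi$, with $\pi(1)=1$, and fix one in-tree in each strongly connected digraph.

*Problem formulation.* Agent $i$ holds $A_i\in\mathbb R^{m_i\times n}$ and $b_i\in\mathbb R^{m_i}$, where $m_i\ge1$. Stacking these gives $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Let $\mathcal X^*$ be the set of minimizers of $\|Ax-b\|$. Each agent knows its own label and all the dimensions.

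In cycle $k$, each agent composes one packet of $B$ bits from its data and the packets it received earlier. The packet is then delivered to its out-neighbors in $G(k)$. As in [8], the packet cannot depend on $G(k)$. The estimate $x_i(k)$ is computed from the same information as the packet. An *algorithm* is any deterministic, measurable choice of these rules.

**Problem 1.** Find the largest value that an algorithm can guarantee, over all switching sequences, for the *convergence exponent*
$$\gamma=\liminf_{k\to\infty}\;-\frac1k\log_2\max_{i}\operatorname{dist}(x_i(k),\mathcal X^*).$$

We consider two settings. With a *known matrix*, all agents know $A$ and only the $b_i$ are private. This covers private matrices with rational entries, since exchanging them takes finite time and does not affect $\gamma$. With *private data*, agent $i$ knows only the real arrays $A_i,b_i$, as in [1].

**Definition 1.** For subspaces $U_1,\dots,U_p$ of $\mathbb R^n$, let $r(S)=\dim\sum_{i\in S}U_i$ and $r=r(\mathcal P)$. Let $\nu_t$ be the largest number of disjoint sets $S\subseteq\mathcal P$ with $r(S)\ge t$. The *redundancy index* is
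$$\Gamma=\sum_{t=1}^{r}\log_2(1+\nu_t).$$
We write $\Gamma(A)$ for the index of the row spaces $U_i=\operatorname{ran}(A_i^\top)$.

Note that $p\ge\nu_1\ge\dots\ge\nu_r\ge1$.

## III. An aggregation protocol for switching graphs

### A. Intuition and algorithm formulation

The data that enter a linear expression can be compressed once enough of them meet at one agent. We therefore move data repeatedly to smaller sets of collectors. Which collectors are good depends on future graphs. The protocol keeps a system of queues for every candidate set and lets the queue lengths decide. This follows backpressure routing [15], [16], including the idea of choosing the recipient after a broadcast [17].

*A common history.* Each packet has a header of $p^3$ bits. It contains the sender's label and the arcs of the previous $p-1$ graphs that the sender knows. An arc of $G(k)$ is known to its head after cycle $k$, and at least one more agent learns it in each later cycle until all know it. Hence everybody knows $G(k)$ before cycle $k+p$.

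We split the cycles into $p$ threads according to $k\bmod p$, and call the cycles of one thread *steps*. In each step, all agents know the graphs of all earlier steps of that thread. Suppose a procedure handles $N$ independent items in $a_1N+a_0$ steps. Sharing the items among the threads handles them in at most $a_1N+p(a_1+a_0)$ cycles. It is therefore enough to count steps.

The payload consists of $\beta\ge2p^2$ *symbols*. Except in Corollary 2, a symbol is a bit, $B\ge2p^3$, and $\beta=\lfloor B/2\rfloor$.

*Jobs and tokens.* A *job* is an expression $\sum_\alpha y_\alpha e_\alpha$ in a vector space. The vectors $e_\alpha$ are public, and each symbol $y_\alpha$ is held by one publicly known agent. The terms are called *tokens*.

The job has *capacity* $D$ if every vector of the space is a combination of $D$ fixed public vectors with symbols as coefficients. For example, if $q<2^v$ is prime, then $\mathbb Z_q^d$ has capacity $dv$. An agent can then *merge* any number of tokens of the job into $D$ tokens without changing its value.

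A token is either *stored* or *queued* at an agent. A queued token has a label $R\subseteq\mathcal P$, and it becomes stored as soon as it is at an agent of $R$. Let $Q_R(v)$ count the tokens with label $R$ queued at $v$, over all jobs. Thus $Q_R=0$ on $R$. Initially all tokens are stored. An agent merges whenever it stores more than $D$ tokens of one job.

A job is *ready* if none of its tokens is queued and it has $L\ge36D$ tokens. Let $\ell(v)$ be the number of them at $v$. A *move* for the job is a pair of sets $(Y,R)$ with
$$\ell(Y)\ge L/6,\qquad |R|\le L/(12D).\tag{1}$$
Executing the move queues all tokens of the job located in $Y$, with label $R$. Its *price* is $\sum_{v\in Y}\ell(v)Q_R(v)$.

For jobs with at most $M$ tokens each, put $\Theta_0=M^2+288p^2\beta$ and
$$\Delta_R(\pi)=\sum_v\big(Q_R(v)-Q_R(\pi(v))\big)^+.$$

**Algorithm 1 (aggregation).**

1. While some ready job has a move of price less than $D\Theta_0$, execute such a move.
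2. If no job is ready, go to line 5.
3. Choose a probability vector $(\xi_R)$, supported on at most $p^2$ labels, such that
$$\textstyle\sum_R\xi_R\Delta_R(\pi)\ge\Theta_0/72\quad\text{for every in-tree }\pi.\tag{2}$$
For each $R$, every agent broadcasts $\beta_R=\lceil\xi_R\beta/2\rceil$ of its queued tokens with label $R$, or all of them if it has fewer.
4. Let $\pi$ be the in-tree of the graph that occurred. Whenever $Q_R(v)-Q_R(\pi(v))\ge p\beta$, the tokens with label $R$ broadcast by $v$ pass to $\pi(v)$. All other tokens stay where they were. Return to line 1.
5. Make all remaining tokens known to everybody by Lemma 1, and evaluate the jobs.

All choices are made by fixed rules. The locations and labels of the tokens then depend only on past graphs, so they are public and need not be transmitted. Line 3 fits in one packet because $\sum_R\beta_R\le\beta/2+p^2\le\beta$.

### B. Running time guarantee

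The lemmas used from here on are proved in Section VI.

**Proposition 1.** Consider $N$ jobs of capacity $D$ with at most $M$ tokens each. For every switching sequence, all agents learn all their values within
$$c\,\frac{ND}{\beta}\log_2\Big(2+\frac MD\Big)+\operatorname{poly}(M,D)$$
cycles. The polynomial depends only on $p$ and $\beta$.

*Proof.* We first show that (2) can be met. At line 3 there is a ready job all of whose moves have price at least $D\Theta_0$. Take any rational probability distribution on in-trees, and let $P(S,\bar S)$ be the expected number of tree arcs leaving $S$. Lemma 3 gives a move $(Y,R)$ with
$$P(S,\bar S)\ge\frac{\ell(S\cap Y)}{72D}\quad\text{whenever }S\cap R=\emptyset.\tag{3}$$
The level sets $S_j=\{v:Q_R(v)\ge j\}$, $j\ge1$, avoid $R$. Therefore
$$\mathbb E\,\Delta_R(\pi)=\sum_{j\ge1}P(S_j,\bar S_j)\ge\frac1{72D}\sum_{v\in Y}\ell(v)Q_R(v)\ge\frac{\Theta_0}{72}.$$
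The matrix game $\Delta_R(\pi)$ has integer entries, and hence rational optimal strategies. The minimax theorem now gives a vector $\xi$ satisfying (2). For each $\pi$, the quantity $\Delta_R(\pi)$ is linear in the $p(p-1)$ numbers $(Q_R(u)-Q_R(v))^+$. By Carathéodory's theorem, $p^2$ labels suffice.

Next we count moves. Once the tokens queued by a move have all been stored, the job has at most $L-\ell(Y)+D|R|\le\frac{11}{12}L$ tokens. So each job undergoes at most $12\ln(2+M/D)$ moves.

Consider the Lyapunov function $V=\frac12\sum_{R,v}Q_R(v)^2$, which starts at zero. A move raises it by at most $D\Theta_0+M^2/2\le2D\Theta_0$.

In line 4, an agent loses at most $\beta$ tokens and gains at most $(p-1)\beta$. Passing the tokens one at a time shows that each lowers $V$ by at least $Q_R(v)-Q_R(\pi(v))-p\beta$, with $Q$ evaluated before the step. By (2), the step lowers $V$ by at least
$$\sum_R\beta_R\big(\Delta_R(\pi)-p^2\beta\big)\ge\frac{\beta\Theta_0}{144}-p^2\beta^2\ge\frac{\beta\Theta_0}{288}.$$
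Since $V\ge0$, the number of steps before line 5 is at most $576D/\beta$ times the number of moves.

Finally, no queue ever exceeds $D\Theta_0+M$. Indeed, a move adds tokens only to queues shorter than $D\Theta_0$. In line 4, a receiving queue ends no longer than a sending queue was. So at line 5 at most $2^pp(D\Theta_0+M)$ jobs have a queued token, and each of them has at most $M$ tokens. Every other job has fewer than $36D$ tokens. By Lemma 1, line 5 takes at most $36ND/\beta+\operatorname{poly}(M,D)$ steps. ∎

**Corollary 1.** Fix $d$, $M$ and $B\ge2p^3$. Let $F\in\mathbb Z^{d\times M}$ be public, and let each entry of $y\in\mathbb Z^M$ be held by one agent. For each $w\ge1$ there is a procedure lasting
$$c\,\frac{wd}{B}\log_2\Big(2+\frac Md\Big)+o(w)$$
cycles, independently of $F$ and $y$, after which all agents hold the same integer vector. This vector is $Fy$ whenever $\|Fy\|_\infty<2^{w-1}$.

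*Proof.* Let $v\ge2$ be least such that at least $w$ primes have exactly $v$ binary digits. By Chebyshev's estimates, $v=O(\log w)$. Take $N=\lceil w/(v-1)\rceil$ of these primes, so that their product is at least $2^w$ and $Nv\le2w+v$.

For each such prime $q$, the binary digits of $y\bmod q$ make $Fy\bmod q$ a job with $Mv$ tokens and capacity $dv$. Apply Proposition 1 and the Chinese remainder theorem. The additive term is polynomial in $\log w$. ∎

## IV. Distributed least squares algorithms

Our algorithms consist of runs with precision parameter $u=1,2,4,\dots$, and we write $\theta=2^{-u}$. Each output is kept until the next run ends. If run $u$ lasts at most $au+o(u)$ cycles and ends with error $O(2^{-\kappa u})$, then
$$\gamma\ge\kappa/(4a).\tag{4}$$
In this section, the constants in $O(\cdot)$ may depend on the data and the dimensions. A run is skipped if a matrix it has to invert is singular.

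### A. Known coefficient matrix

**Theorem 1.** Let $A\ne0$ be known and $B\ge2p^3$. There is an algorithm such that, for every $b$ and every switching sequence, all estimates converge to $A^\dagger b$ and
$$\gamma\ge cB/\Gamma(A).$$

*Proof.* Lemma 4 gives a decomposition
$$A^\top b=\sum_tE_tF_ty_t,\tag{5}$$
where $t$ ranges over the powers of two up to $\operatorname{rank}A$. The matrices $E_t$ and $F_t\in\mathbb R^{2t\times M_t}$ are public, and $M_t\le2t(\nu_t+1)$. Each entry of $y_t$ is a linear function of a single $b_i$.

In run $u$, round $F_t/\theta$ and $y_t/\theta$ to integers and apply Corollary 1 with $w=3u$. For large $u$ there is no overflow, so all agents obtain $F_ty_t$ within $O(\theta)$. From (5) they obtain $A^\dagger b=(A^\top A)^\dagger A^\top b$ within $O(\theta)$.

Because $\nu_t\ge1$ is nonincreasing, summing over powers of two gives
$$\sum_t2t\log_2(3+\nu_t)\le4\sum_t t\log_2(1+\nu_t)\le8\Gamma(A).\tag{6}$$
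The run therefore lasts at most $cu\Gamma(A)/B+o(u)$ cycles, and (4) applies. ∎

### B. Private data

Exchanging $A^\top A$ at full precision would lose a factor $n$. We exchange it coarsely and refine the solution, sending only the digits of the gradient that are not yet known to vanish. Ghadiri et al. [14] use this device in the coordinator model.

**Theorem 2.** Let the data be private and $B\ge2p^3$. There is an algorithm such that, for every $(A,b)$ of any rank and every switching sequence, all estimates converge to one LS solution and
$$\gamma\ge cB/(n\log_2p).$$

*Proof.* By *summing with resolution $\eta$* we mean the following. Each agent rounds its vector to multiples of $\eta$. The resulting integers are added by Corollary 1, with $F=[I\ \cdots\ I]$ and $w=3u$. Every entry of the rescaled sum is then moved towards zero by $p\eta/2$, stopping at zero. If the true sum $y$ is $O(\eta\theta^{-2})$ and $u$ is large, the result $\tilde y$ satisfies, entrywise,
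$$|\tilde y|\le|y|,\qquad|\tilde y-y|\le\min\{|y|,p\eta\}.\tag{7}$$

The agents keep a common vector $x$, initially $0$. Run $u$ has three parts.

1. If $\|x\|>1/\theta$, reset $x$ to $0$.
2. Sum $H=\sum_iA_i^\top A_i$ with resolution $\theta^2$, and put $K=(\tilde H+\theta I)^{-1}$.
3. For $j=0,\dots,2n+2$, sum $g_j=\sum_iA_i^\top(A_ix-b_i)$ with resolution $\theta^j$, and replace $x$ by $x-K\tilde g_j$.

The run lasts at most $cun^2\log_2p/B+o(u)$ cycles.

Let $u$ be large. Then $\|\tilde H-H\|\le\theta/2$. Hence $\|K\|\le2/\theta$, and $E=K^{-1}-H$ has norm at most $3\theta/2$. It follows that $HK=I-EK$ and $KH=I-KE$ have norm at most 4. Since $g_j\in\operatorname{ran}H$, the next gradient is
$$g_{j+1}=E(KH)H^\dagger g_j+HK(g_j-\tilde g_j),$$
so
$$\|g_{j+1}\|\le6\theta\|H^\dagger\|\,\|g_j\|+4\|g_j-\tilde g_j\|.\tag{8}$$

Part 1 ensures $g_0=O(1/\theta)$. By induction with (7) and (8), no overflow occurs and $g_j=O(\theta^{j-1})$. The run thus ends with a gradient of size $O(\theta^{2n+2})$. The same inequalities give $\|g_{j+1}\|\le5\|g_j\|$, so part 3 moves $x$ by $O(\|g_0\|/\theta)$.

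A run with a reset has $g_0=O(1)$. A late run without a reset inherits $g_0=O(\theta^{n+1})$ from its predecessor, and moves $x$ by $O(\theta^n)$. In both cases it ends with $\|x\|=O(1/\theta)$, which is below the next threshold $\theta^{-2}$. So there are only finitely many resets.

The later displacements are summable. Hence $x$ converges to a zero of the gradient, which is a LS solution, and after run $u$ it is within $O(\theta^{2n})$ of this limit. Now apply (4). ∎

**Proposition 2.** Let the data be private and $B\ge2p^3$. There is an algorithm with $\gamma\ge cB/n$ for every switching sequence and every LAE with a unique exact solution.

*Proof.* In run $u$, use Lemma 1 to spread all entries of $A$ with resolution $\theta$, at $2u$ bits each. Choose $n$ rows $I$ that maximize $|\det\tilde A_I|$. For large $u$ we have $\|\tilde A_I^{-1}\|=O(1)$.

Start from $x=0$. For $j=1,\dots,m$, spread $s=A_Ix-b_I$ with resolution $\theta^j$, at $2u$ bits per entry, and replace $x$ by $x-\tilde A_I^{-1}\tilde s$. Since $I-\tilde A_I^{-1}A_I=O(\theta)$, induction shows that there is no overflow and that the error after update $j$ is $O(\theta^j)$. The run spreads $4umn$ bits and ends with error $O(2^{-mu})$. Apply (4). ∎

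**Remark 1 (Comparison with a fixed graph).** On a fixed strongly connected graph, $d$ sums of $w$-bit integers take at most $c(wd/B+p)$ cycles. One pipelines the additions along an in-tree, least significant digits first, and returns the results along an out-tree. With private data, the proof of Theorem 2 then gives $\gamma\ge cB/n$. With a known matrix, summing the $A_i^\top b_i$ in a basis of the row space gives $\gamma\ge cB/\operatorname{rank}A$.

## V. Limits on the convergence rate

### A. Hierarchical rings

We arrange the agents in nested clusters. An agent at the end of a cluster cannot tell whether its packet will go to the sibling cluster or leave the parent cluster. Half of the information sent out by the two siblings therefore leaves the parent, whether or not it is needed outside, and this waste accumulates over the levels. A similar symmetry between receivers underlies converse bounds for broadcast channels with delayed state information [18].

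Fix subspaces $U_i$ with index $\Gamma>0$. Lemma 5 provides an *observer* $o\in\mathcal P$ and an assignment of the other agents to the leaves of a complete binary tree. The *cluster* $C_a$ of a node $a$ consists of the agents assigned below it, and may be empty. The lemma guarantees
$$\sum_a2^{-\operatorname{depth}(a)}r(C_a)\ge\Gamma/8.\tag{9}$$

In each cycle, toss an independent fair coin at every internal node to order its two children. List the agents from left to right, keeping a fixed order within each leaf, and close the list into a ring through $o$. Every nonempty cluster is a contiguous segment of this ring.

**Proposition 3.** Let $J=[J_1\ \cdots\ J_p]$ have $\operatorname{ran}J_i=U_i$. Let $z=(z_1,\dots,z_p)$ be uniform on a unit cube, with $z_i$ held by agent $i$. Suppose that after $T$ cycles on these random rings, the observer estimates $Jz$ within $\varepsilon\in(0,1)$ with probability at least $3/4$. Then
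$$BT\ge\frac{\Gamma}{64}\log_2\frac1\varepsilon-O(1),$$
where the constant depends only on $J$. This holds even if all agents are told all past graphs.

*Proof.* Put $\Lambda=\log_2(1/\varepsilon)$ and $\Sigma=\lfloor Jz/\varepsilon\rfloor$, taken entrywise. All entropies are conditioned on the whole sequence of coins.

For a cluster $C$, let $Y_C(k)$ be the pair of packets sent in cycle $k$ by its leftmost and rightmost agents. Let $Y_C$ collect these pairs for $k<T$, and let $Y_C^{<k}$ collect those before cycle $k$. The packets of agents outside $C$, up to and including cycle $k$, are functions of $z_{\bar C}$ and $Y_C^{<k}$. Likewise, the observer's estimate is a function of $z_{\bar C}$ and $Y_C$. Define
$$\phi(C)=\mathsf H(Y_C\mid z_{\bar C})\le2BT,\qquad\phi(\emptyset)=0.$$

Given $z_{\bar C}$, the vector $Jz$ is a translate of a random vector with bounded density and bounded support in a space of dimension $r(C)$. So $\Sigma$ takes $O(\varepsilon^{-r(C)})$ values, each with probability $O(\varepsilon^{r(C)})$. An accurate estimate confines $\Sigma$ to $O(1)$ values. Conditioning on whether the estimate is accurate, as in Fano's inequality, we obtain
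$$\mathsf H(\Sigma\mid z_{\bar C})=r(C)\Lambda+O(1),\qquad
\mathsf I(Y_C;\Sigma\mid z_{\bar C})\ge\tfrac34r(C)\Lambda-O(1).\tag{10}$$

We claim that a cluster $C$ with children $C_0,C_1$ satisfies
$$\phi(C)\ge\tfrac12\big(\phi(C_0)+\phi(C_1)\big)+\tfrac14r(C)\Lambda-O(1).\tag{11}$$
If a child is empty, this follows from $\phi(C)\ge\frac34r(C)\Lambda-O(1)$. Otherwise, let $Z=(Y_{C_0},Y_{C_1})$.

The variables $Z^{<k}$, $Y_{C_1}(k)$ and $z_{\bar C}$ are functions of $Y_{C_0}^{<k}$ and $z_{\bar C_0}$. The same holds with the children exchanged. The chain rule therefore gives
$$\mathsf H(Z(k)\mid Z^{<k},z_{\bar C})\ge\sum_{j=0,1}\mathsf H(Y_{C_j}(k)\mid Y_{C_j}^{<k},z_{\bar C_j}).$$
Summing over $k$ yields
$$\mathsf H(Z\mid z_{\bar C})\ge\phi(C_0)+\phi(C_1).\tag{12}$$

Now fix $k$, and pair each sequence of coins with the one in which only the coin of $C$ in cycle $k$ is flipped. For both sequences, $Z(0),\dots,Z(k)$ are the same functions of $z$. The flip exchanges the two outer ends of the child segments with the two inner ends. Hence the two versions of $Y_C(k)$ together determine $Z(k)$. By subadditivity, averaged over the pairs,
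$$\mathsf H(Y_C(k)\mid Z^{<k},\Sigma,z_{\bar C})\ge\tfrac12\mathsf H(Z(k)\mid Z^{<k},\Sigma,z_{\bar C}).$$
Since $Z^{<k}$ determines $Y_C^{<k}$, summing over $k$ gives
$$\mathsf H(Y_C\mid\Sigma,z_{\bar C})\ge\tfrac12\mathsf H(Z\mid\Sigma,z_{\bar C})\ge\tfrac12\mathsf H(Z\mid z_{\bar C})-\tfrac12\mathsf H(\Sigma\mid z_{\bar C}).$$
Adding $\mathsf I(Y_C;\Sigma\mid z_{\bar C})$ to both sides and using (10) and (12) proves (11).

Iterate (11) from the root, and use (10) at the leaves. By (9), this gives $2BT\ge\Gamma\Lambda/32-O(1)$. ∎

### B. Optimality of the algorithms

**Theorem 3.** Fix any $B\ge1$ and any algorithm.

(a) Let $A\ne0$ be known. For almost every $b$, some sequence of rings gives $\gamma\le128B/\Gamma(A)$.

(b) Let the data be private and $m>n$. For almost every $(A,b)$, some sequence of rings gives $\gamma\le128B/(n\log_2(1+p))$.

*Proof.* We prove a common statement. Let the agents hold the blocks of a vector $\zeta$ in an open set $\Omega$, and let them estimate a smooth function $\Psi(\zeta)$. Suppose the ranges of the blocks of its Jacobian have the same rank function $r(\cdot)$ throughout $\Omega$, with index $\Gamma>0$. We show that, for almost every $\zeta$, the error exponent on the random rings is at most $128B/\Gamma$ with positive probability.

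Suppose not. Then there are $\gamma'>128B/\Gamma$, an integer $k_0$, and a set $\Omega'\subseteq\Omega$ of positive measure with the following property. For each $\zeta\in\Omega'$, with probability at least $7/8$, the observer's error is at most $2^{-\gamma'k}$ for all $k\ge k_0$.

Take a Lebesgue density point $\zeta^0\in\Omega'$, and let $J$ be the Jacobian there. Put $\eta=2^{-\gamma'T/2}$ and run the algorithm on $\zeta=\zeta^0+\eta z$. For large $T$, we have $\zeta\in\Omega'$ with probability at least $7/8$. Also
$$\Psi(\zeta)=\Psi(\zeta^0)+\eta Jz+O(\eta^2).$$
So at time $T$ the observer estimates $Jz$ within $O(\eta)$ with probability at least $3/4$. Proposition 3 gives $BT\ge\Gamma\gamma'T/128-O(1)$, which is false for large $T$.

For (a), take $\Psi(b)=A^\top b$. The estimate $A^\top Ax_i(k)$ has error at most $\|A\|^2\operatorname{dist}(x_i(k),\mathcal X^*)$, and the index is $\Gamma(A)$.

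For (b), take $\Psi(A,b)=x^*=A^\dagger b$. Let $\Omega$ consist of the data with $\operatorname{rank}A=n$ and $\rho_i:=b_i-A_ix^*\ne0$ for all $i$. Since $m>n$, each residual entry is a nonzero rational function of the data, so $\Omega$ is open and has full measure.

For $y\in\mathbb R^n$, perturb $(A_i,b_i)$ in the direction $(\rho_iy^\top,\rho_iy^\top x^*)$. Differentiating $A^\top(b-Ax^*)=0$ shows that the derivative of $x^*$ is $\|\rho_i\|^2(A^\top A)^{-1}y$. Every block of the Jacobian thus has rank $n$, and $\Gamma=n\log_2(1+p)$. ∎

The same law holds for real packets, as used in [1]. Call an algorithm *linear* if its payloads and outputs are linear in the agent's observations and received payloads, with coefficients depending only on $A$ and past graphs.

**Corollary 2.** Let $A\ne0$ be known, and let a packet hold $\bar n\ge2p^2$ real numbers and a header of $p^3$ bits. Let $T_N$ be the least number of cycles in which a linear algorithm gives every agent $A^\dagger b$ exactly for $N$ observation vectors, under every switching sequence. For all sufficiently large $N$, $T_N/N$ lies between two universal multiples of $\Gamma(A)/\bar n$.

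*Proof.* With real symbols, each $F_ty_t$ in (5) is a job of capacity $2t$. Proposition 1 and (6) give the upper bound.

For the lower bound, repeat the proof of Proposition 3 with the rank of a set of linear forms, averaged over the coins, in place of entropy. Rank obeys the same chain rule, monotonicity and submodularity. Let $\Sigma$ list the $N$ vectors $A^\top b$. Both quantities in (10) then equal $Nr(C)$, and $\phi(C)\le2\bar nT_N$. ∎

## VI. Technical results

### A. Dissemination

The following fact is known from network coding [9]. We include a short deterministic proof for our setting.

**Lemma 1.** Any $M$ symbols with publicly known holders can be made known to all agents in at most $M/\beta+2p$ steps.

*Proof.* The agents pack the symbols into $N\le M/\beta+p$ bundles of size $\beta$. Let $\mathbb F=\mathbb F_{2^\beta}$ for bits and $\mathbb F=\mathbb R$ for real symbols. Let $\mathcal K_i\subseteq\mathbb F^N$ be the span of the coefficient vectors of the combinations of bundles that agent $i$ holds or has received. Put $\mathcal K_S=\sum_{i\in S}\mathcal K_i$. These spaces are public.

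Agent $i$ broadcasts a combination from $\mathcal K_i$ that lies outside every $\mathcal K_S$ not containing $\mathcal K_i$. One exists because $|\mathbb F|>2^p$.

Every nonempty proper set $S$ receives a packet from some $i\notin S$. So in each step either $\dim\mathcal K_S$ grows, or already $\mathcal K_S=\mathcal K_{S\cup\{i\}}$. Since $\mathcal K_{\mathcal P}=\mathbb F^N$, induction gives $\dim\mathcal K_S\ge\min\{N,k+|S|-p\}$ after $k$ steps. Take $k=N+p-1$. ∎

### B. Existence of good collectors

Write $\lambda(u,v)$ for the largest number of arc-disjoint paths from $u$ to $v$ in a directed multigraph, and $d^-,d^+$ for in- and out-degree. We use Mader's splitting theorem [19].

*Suppose $d^-(a)=d^+(a)$ and $\lambda(u,v)\ge K$ for all distinct $u,v\ne a$. Then the arcs entering $a$ can be paired with those leaving it so that these inequalities persist when each pair $(u,a),(a,v)$ is replaced by $(u,v)$ and $a$ is deleted.*

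The next lemma is in the spirit of Lovász's comparisons between degrees and connectivities [20].

**Lemma 2.** Consider a directed multigraph on $X\cup\{\sigma,\tau\}$ in which no arc enters $\sigma$ or leaves $\tau$. If $\lambda(\sigma,v)\le K\le\lambda(v,\tau)$ for all $v\in X$, then $d^+(\sigma)\le d^-(\tau)$.

*Proof.* We use induction on $|X|$, the case $X=\emptyset$ being trivial. Call a nonempty set $S\subseteq X$ *light* if at most $K$ arcs enter it. By Menger's theorem, every vertex of $X$ lies in a light set.

Let $S$ be a minimal light set. If a light set $S'$ meets $S$, then $d^-(S\cap S')\ge d^-(S)$, and submodularity of $d^-$ shows that $S\cup S'$ is light. Contracting $S$ to a vertex $a$ and deleting loops therefore preserves the hypotheses. Moreover, $d^-(a)\le K\le d^+(a)$.

Temporarily remove $\sigma$. Add $K$ arcs from $\tau$ to each vertex other than $a$ and $\tau$, and add enough arcs from $\tau$ to $a$ to balance $a$. Apply Mader's theorem at $a$, and discard all arcs leaving $\tau$, which paths to $\tau$ do not need. This pairs the arcs entering $a$ from $X$ with distinct arcs leaving $a$, and keeps $\lambda(v,\tau)\ge K$ for $v\neq a$.

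Restore $\sigma$. Because $d^-(a)\le d^+(a)$, its arcs into $a$ can be paired with distinct unused arcs leaving $a$, and shortcut in the same way. Shortcuts cannot increase $\lambda(\sigma,v)$. The new graph has fewer vertices, the same $d^+(\sigma)$, and no larger $d^-(\tau)$. The induction hypothesis finishes the proof. ∎

**Lemma 3.** For every ready job and every rational distribution on in-trees, there is a move $(Y,R)$ satisfying (3).

*Proof.* Give each arc $(u,v)$, $u\ne v$, the capacity $\Pr[\pi(u)=v]$. Then $P(S,\bar S)\ge1$ for every nonempty $S$ not containing agent 1. Put $\mu=\ell/(12D)$, so that $\mu(\mathcal P)\ge3$.

Let $\Phi(R)$ be the largest value of a flow that draws at most $\mu(v)$ from each $v$ and is absorbed in $R$. Choose $R$ to maximize $\Phi(R)-|R|$. Comparison with the empty set gives $|R|\le\Phi(R)\le\mu(\mathcal P)=L/(12D)$. Take a rational maximum flow, and let $s(v)$ be the amount it draws from $v$.

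To the residual network of this flow, add arcs $\sigma\to v$ of capacity $\mu(v)-s(v)$ and arcs $v\to\tau$ of capacity $s(v)$. Add one more unit of capacity from agent 1 to $\tau$. This network has two properties.

- Every agent can send one unit to $\tau$. Indeed, the net flow out of a set $S$ is at most $s(S)$, so its residual out-capacity is at least $P(S,\bar S)-s(S)$.
- No agent $v$ can receive more than one unit from $\sigma$. Otherwise $\Phi(R\cup\{v\})>\Phi(R)+1$, contrary to the choice of $R$.

After clearing denominators, Lemma 2 gives $\mu(\mathcal P)-s(\mathcal P)\le s(\mathcal P)+1$. Hence $s(\mathcal P)\ge\mu(\mathcal P)/3$.

Let $Y=\{v:s(v)\ge\mu(v)/6\}$. Then $s(\mathcal P)\le\mu(Y)+\mu(\mathcal P)/6$, so $\ell(Y)\ge L/6$ and (1) holds. If $S$ avoids $R$, all flow drawn in $S$ has to leave it. Thus $P(S,\bar S)\ge s(S)\ge\mu(S\cap Y)/6$, which is (3). ∎

### C. Properties of the redundancy index

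The last two proofs adapt the greedy and the random allocation arguments for submodular welfare; see [21].

**Lemma 4.** Every $A\ne0$ admits the decomposition (5), with $M_t\le2t(\nu_t+1)$.

*Proof.* We construct nested subspaces $W_t$ with $\dim W_t<t$, going down through the powers of two. For the first power of two exceeding $r$, take $\operatorname{ran}A^\top$.

Given $W_{2t}$, put $U_i'=U_i\cap W_{2t}$. Distribute the agents one at a time among $\nu_t+1$ groups. Agent $i$ joins a group whose span, formed from the spaces $U'$, it enlarges most. By the definition of $\nu_t$, some group ends with a span of dimension less than $t$. Call this span $W_t$.

Agent $i$ could have joined that group, so its increment was at least $\dim U_i'-\dim(U_i'\cap W_t)$. The increments add up to at most $2t(\nu_t+1)$. Therefore
$$M_t:=\sum_i\big(\dim(U_i\cap W_{2t})-\dim(U_i\cap W_t)\big)\le2t(\nu_t+1).$$

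Note that $W_1=0$. Choose a basis of each $U_i$ adapted to the chain of spaces $U_i\cap W_t$, and expand $A_i^\top b_i$ in it. Let $y_t$ collect the coefficients of the $M_t$ basis vectors lying in $W_{2t}\setminus W_t$. Let $E_t$ have $2t$ columns spanning $W_{2t}$, and let $F_t$ express these basis vectors through those columns. This gives (5). ∎

**Lemma 5.** If $\Gamma>0$, there are an observer $o$ and an assignment of the other agents to the leaves of the complete binary tree of depth $\lfloor\log_2p\rfloor$ that satisfy (9).

*Proof.* Since $r(\mathcal P\setminus\{1\})+r(\mathcal P\setminus\{2\})\ge r$, some agent $o$ has $r(\mathcal P\setminus\{o\})\ge r/2$. Define $\nu_t'$ like $\nu_t$, but without $o$. For $t\le\lceil r/2\rceil$ we have $\nu_t'\ge\max\{1,\nu_t-1\}$, and hence $(1+\nu_t')^2\ge1+\nu_t$. These values of $t$ carry at least half of $\Gamma$, so
$$\sum_t\log_2(1+\nu_t')\ge\Gamma/4.$$

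Assign the agents to independent uniform leaves. A cluster $C$ at depth $j$ then contains each $i\ne o$ independently with probability $2^{-j}$. Write $r(i\mid S)=r(S\cup\{i\})-r(S)$. By independence and submodularity,
$$\mathbb E\,r(C)=2^{-j}\sum_{i\ne o}\mathbb E\,r\big(i\mid C\cap\{1,\dots,i-1\}\big)\ge2^{-j}\,\mathbb E\sum_{i\ne o}r(i\mid C).$$

If $\nu_t'\ge2^j$, there are $2^j$ disjoint groups that each contribute at least $t-r(C)$ to the last sum. Then $\mathbb E\,r(C)\ge t/2$. It follows that $\mathbb E\,r(C)\ge\frac12|\{t:\nu_t'\ge2^j\}|$.

There are $2^j$ nodes at depth $j$. Summing over $j$, the left side of (9) has expectation at least $\frac12\sum_t\log_2(1+\nu_t')\ge\Gamma/8$. Some assignment attains this value. ∎

## VII. Examples

We evaluate the rates in four cases, assuming $B\ge2p^3$. Since $\nu_t\le m/t$, every matrix of rank $r$ satisfies $r\le\Gamma(A)\le\log_2\binom{m+r}{r}$.

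*Independent equations.* If $A$ has full row rank, then $m\le\Gamma(A)\le2m$. With $A$ known, the optimal exponent is $\Theta(B/m)$, however the rows are distributed.

*Fully redundant agents.* If every $A_i$ has full column rank, then $\Gamma(A)=n\log_2(1+p)$. This includes average consensus, where $A_i=I$. Theorem 1 improves on collecting all the data by a factor of order $p/\log p$.

*Generic overdetermined systems.* Let $m\ge n$ and $m_i\le n$, and let any $n$ rows be independent. Then $\nu_n\ge\max\{1,\lfloor m/(2n)\rfloor\}$, so $\Gamma(A)=\Theta(n\log(1+m/n))$. With $A$ known, the loss is governed by the number of equations per unknown.

*One extra equation.* Let each agent privately hold one generic real equation. For $p=n$, Proposition 2 gives $\gamma\ge cB/n$. For $p=n+1$, the optimal exponent is $\Theta(B/(n\log n))$. A single additional equation thus costs a factor of at least order $\log n$.

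## VIII. Conclusion

For $B\ge2p^3$, the best convergence exponent of distributed least squares under arbitrary strongly connected switching is $\Theta(B/\Gamma(A))$ with a known matrix. It is $\Theta(B/(n\log p))$ for private overdetermined systems. The converse bounds apply to every deterministic choice of schedule, quantizer, step size and code.

The algorithms establish these limits but are not meant for direct implementation. Their constants are large, Algorithm 1 keeps queues for up to $2^p$ labels, and the header grows as $p^3$. It remains open whether the same exponents can be reached with a transient polynomial in $p$, and what the optimal exponent is for much smaller packets.

## References

[1] S. Liu, "Scalable distributed least squares algorithm for linear algebraic equations via periodic scheduling," arXiv:2411.06883, 2024.

[2] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, 2015.

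[3] X. Wang, J. Zhou, S. Mou, and M. J. Corless, "A distributed algorithm for least squares solutions," *IEEE Trans. Autom. Control*, 2019.

[4] J. Lei, P. Yi, G. Shi, and B. D. O. Anderson, "Distributed algorithms with finite data rates that solve linear equations," *SIAM J. Optim.*, 2020.

[5] L. Wang, Z. Ren, D. Yuan, and G. Shi, "Distributed solvers for network linear equations with scalarized compression," *IEEE Trans. Autom. Control*, 2025.

[6] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.

[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[8] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," *STOC*, 2010.

[9] B. Haeupler and D. R. Karger, "Faster information dissemination in dynamic networks via network coding," *PODC*, 2011.

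[10] R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger, "Network coding for computing: Cut-set bounds," *IEEE Trans. Inf. Theory*, 2011.

[11] S. Banerjee, P. Gupta, and S. Shakkottai, "Towards a queueing-based framework for in-network function computation," arXiv:1105.5651, 2011.

[12] Y. Zhou and H. Sun, "On the computation rate of all-reduce," arXiv:2602.22482, 2026.

[13] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[15] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[16] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," *STOC*, 1994.

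[17] M. J. Neely and R. Urgaonkar, "Optimal backpressure routing for wireless networks with multi-receiver diversity," *Ad Hoc Networks*, 2009.

[18] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[19] W. Mader, "Konstruktion aller n-fach kantenzusammenhängenden Digraphen," *European J. Combin.*, 1982.

[20] L. Lovász, "Connectivity in digraphs," *J. Combin. Theory Ser. B*, 1973.

[21] J. Vondrák, "Optimal approximation for the submodular welfare problem in the value oracle model," *STOC*, 2008.
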